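# Good for MDPs on Both Sides: Polynomial Alternating Good-for-Games Automata for Every Fixed Parity Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Good-for-MDPs automata can be exponentially smaller than good-for-games automata. We determine what remains of this advantage when it is required for a language and its complement together. Suppose that a language is recognised by some deterministic parity automaton with $d$ priorities, and that the language and its complement have good-for-MDPs Büchi automata with $n$ states. We show that it then has an alternating good-for-games parity automaton with at most $n^d$ states, computable in polynomial time for fixed $d$. The exponent is optimal for every $d\ge2$, and no polynomial bound holds without alternation. For co-Büchi languages, neither the complement nor alternation is needed, and the gap is quadratic. If good-for-MDPs automata may also make random transitions, there is a converse: for fixed $d$, a language and its complement have small such automata if, and only if, the language has a small layered automaton.

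## 1 Introduction

Good-for-games (GfG) automata [HP06] and good-for-MDPs (GfM) automata [HPS+20] can replace deterministic automata in product constructions, the former with games and the latter with finite Markov decision processes (MDPs). Schewe and Tang [ST23, STZ] showed that the weaker requirement pays off: GfM Büchi automata can be exponentially smaller than GfG Büchi automata.

There are two possible sources of this saving. In an MDP the environment is random rather than hostile. A GfM automaton also serves only one side: it gives the maximal probability of a language $L$, while the minimal probability calls for an automaton for the complement $\overline L$. An alternating GfG automaton [BL19] serves both sides, since it is complemented by dualisation. How much of the saving is left when GfM automata have to serve both sides too?

We show that, for each fixed parity index, only a polynomial saving is left (Theorem 13):

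> If $L$ is recognised by a deterministic parity automaton with $d$ priorities, and $L$ and $\overline L$ have GfM Büchi automata with at most $n$ states, then $L$ has an alternating GfG parity automaton with at most $n^d$ states.

The deterministic automaton may have any size and is not an input of the construction. For fixed $d$, the construction takes polynomial time, so two automata made for MDPs suffice to solve games in polynomial time. It also follows that, at a fixed index, a superpolynomial gap between GfM and alternating GfG automata forces a superpolynomial cost for GfM complementation.

The table summarises our bounds. Its last three rows show that the bound on the index, the second automaton, and alternation are all needed.

| Languages | GfM automata with $n$ states for | GfG parity automaton | Worst-case number of states |
|---|---|---|---|
| fixed index $d\ge2$ | $L$ and $\overline L$ | alternating | at most $n^d$, and $\Omega((n/\log n)^d)$ |
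| co-Büchi | $L$ | nondeterministic or alternating | $\Theta(n^2)$ |
| unbounded index | $L$ and $\overline L$ | alternating | $2^{\Omega(n)}$ |
| Büchi | $L$ | alternating | $2^{\Omega(n)}$ |
| Büchi | $L$ and $\overline L$ | nondeterministic | $2^{\Omega(\sqrt n)}$ |

The fourth row extends the gap of [ST23] to alternating automata. The lower bounds use alphabets of size $O(n)$, except for the last, whose alphabet has size $2^{O(\sqrt n\log n)}$.

The automata we construct are the *layered automata* of Casares, Löding and Walukiewicz [CLW26], a class of alternating GfG automata with canonical minimal members. Our upper bounds also hold when the GfM automata have random transitions, and in this form they have a converse. For fixed index, the size of a smallest layered automaton for $L$ is polynomially related to the size of a smallest pair of randomised GfM automata for $L$ and $\overline L$ (Corollary 18).

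The closest earlier result is that nondeterministic GfG automata for a language and its complement yield a deterministic automaton of product size [BKKS13]. A GfG automaton has one way of resolving its choices for all inputs, whereas a GfM automaton may need a different one for every MDP, and the last row of the table shows that this conclusion fails for GfM automata. Our theorem is analogous to the one-to-two-player lifts for strategies [GZ05, BORV21, DM26], which concern memory rather than the size of nondeterministic automata.

For co-Büchi languages, GfG automata are exponentially more succinct than deterministic ones [KS15] and can be minimised efficiently [AK22]. Stochastically resolvable co-Büchi automata are no more succinct than GfG ones [HPT25, Theorem 7]. The second row of the table settles the corresponding comparison for GfM automata.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet and $L\subseteq\Sigma^\omega$ is $\omega$-regular. The *residuals* of $L$ are the languages $u^{-1}L=\{w\mid uw\in L\}$ for $u\in\Sigma^*$. We often use that a nonempty $\omega$-regular language contains an ultimately periodic word. We abbreviate (bottom) strongly connected component by (B)SCC.

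### 2.1 Automata

All automata are complete, so a rejecting sink counts as a state. Acceptance is on transitions. A run of a parity automaton is accepting if the least priority that occurs infinitely often is even.

The language $L$ has *index at most $d$* if it is recognised by a deterministic parity automaton (DPA) with at most $d$ priorities. It is a *Büchi language* if the priorities can be taken from $\{0,1\}$, and a *co-Büchi language* if they can be taken from $\{1,2\}$.

An *alternating parity automaton* assigns to every state and letter a positive Boolean formula, without constants, over pairs of a state and a priority. A run is formed by Eve resolving disjunctions and Adam resolving conjunctions. The automaton is *nondeterministic* if there are no conjunctions.

A *resolver* is a strategy that depends only on the letters up to and including the current one, and on the choices made so far. The automaton is *GfG for $L$* if Eve has a resolver that makes all runs on words in $L$ accepting, and Adam has one that makes all runs on words outside $L$ rejecting. It then recognises $L$.

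A *randomised Büchi automaton* (RBA) is a tuple $\mathcal A=(\Sigma,Q,q_0,\delta)$, where $\delta(q,a)$ is a nonempty finite set of *moves*. A move is a distribution on $Q$, marked as accepting or not. A nondeterministic Büchi automaton (NBA) is the special case in which every move has a single outcome. An NBA is *limit-deterministic* if it has no choices after its first accepting move. For earlier uses of random transitions in products with MDPs, see [WDL+26, CLW26]. We need them only for the converse in Section 5.

### 2.2 Markov Decision Processes

An MDP has finitely many states, one of them initial. Each state has a nonempty finite set of actions, and an action is a distribution on pairs of a letter and a successor state. A Markov chain has one action in every state. Strategies may use memory and randomisation.

An *end-component* is a set of states, each with a nonempty set of its actions, that is strongly connected and closed under the outcomes of these actions. We use the following standard facts [BK08]. Maximal end-components are pairwise disjoint. Under any strategy, the states and actions used infinitely often almost surely form an end-component. Parity objectives admit optimal positional strategies.

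### 2.3 The Product of MDPs and Automata

The product $\mathcal M\times\mathcal A$ of an MDP and an RBA is a finite MDP that proceeds in rounds. The strategy chooses an action of $\mathcal M$, and chance draws a letter and a successor. The strategy then chooses a move of $\mathcal A$ for this letter, and chance draws its outcome.

Let $\mathrm{PSyn}(\mathcal M,\mathcal A)$ be the maximal probability of making infinitely many accepting moves. Let $\mathrm{PSem}(\mathcal M,L)$ be the maximal probability that $\mathcal M$ produces a word in $L$.

**Definition 1.** An RBA $\mathcal A$ is *sound* for $L$ if, in every product and under every strategy, the probability of making infinitely many accepting moves while producing a word outside $L$ is zero. A sound RBA is

- *GfM for $L$* if $\mathrm{PSyn}(\mathcal M,\mathcal A)=\mathrm{PSem}(\mathcal M,L)$ for all MDPs $\mathcal M$;
- *adequate for $L$* if $\mathrm{PSyn}(\mathcal M,\mathcal A)>0$ for all Markov chains $\mathcal M$ with $\mathrm{PSem}(\mathcal M,L)=1$.

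An NBA is sound exactly when its language is contained in $L$. If it is adequate, it also accepts every ultimately periodic word of $L$, and hence recognises $L$. For NBAs, our definition of GfM is thus the usual one [HPS+20].

GfM automata are adequate. So are all limit-deterministic NBAs that recognise $L$ (cf. [CY95]). Indeed, there are countably many finite runs that end with an accepting move, so one of them extends to an accepting run with positive probability, and a strategy can try to follow it.

## 3 Outline

We prove the main result in three steps.

First, we show that a GfM automaton has at least as many states as its language has residuals. The graph of residuals, which is our first layer, therefore has at most $n$ vertices.

Second, we take a strongly connected deterministic graph $D$ and look for the words of $L$ along its paths. We show that, up to finite prefixes, they are all captured by deterministic graphs on which a random walk almost surely satisfies $L$. These graphs have at most $n$ vertices for each vertex of $D$. This is the heart of the proof. Determinising the product of $D$ with the automaton would cost an exponential. We instead use the determinised graph as a Markov chain and test the automaton on it. To pass the test, the product must already contain a deterministic subgraph with the same finite paths.

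Third, we repeat the second step on the graphs obtained, alternating between the automata for $L$ and $\overline L$. Each repetition multiplies the size by at most $n$ and forces a further priority in every DPA for $L$. The process thus ends after $d-1$ repetitions, and the layers form a GfG automaton.

Section 5 proves the converse, and Section 6 proves the lower bounds.

## 4 GfM on Both Sides vs GfG

### 4.1 Residuals, Components and Signs

The first step extends the lower bound argument of [ST23] for reachability and safety languages.

**Lemma 2.** *If an RBA with $n$ states is GfM for $L$, then $L$ has at most $n$ residuals.*

*Proof.* Fix a finite set $U$ of ultimately periodic words such that distinct residuals have distinct intersections with $U$. For a state $q$, let $U_q$ contain the words of $U$ that can be accepted from $q$ with positive probability. It suffices to find, for each residual $\rho=u^{-1}L$, a state $q$ with $U_q=U\cap\rho$.

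By soundness, $U_q\subseteq\rho$ for every $q$ that can be reached on $u$. This settles the case $U\cap\rho=\emptyset$. Otherwise, take the Markov chain that emits $u$, then draws a word from $U\cap\rho$ uniformly and emits it. Some strategy in the product accepts almost surely. Let $q$ be a state that it reaches with positive probability after $u$. The continuation is drawn only afterwards, so $U\cap\rho\subseteq U_q$. ∎

A *graph* is a finite directed graph with edges labelled by letters. It is *deterministic* if each vertex $v$ has at most one $a$-successor, written $v\cdot a$, for each letter $a$. A *component* is a strongly connected graph with at least one edge. A *random walk* on a component gives a fixed positive probability to every edge.

A *graph over $D$* is a graph $H$ with a fixed map from its vertices to those of $D$ that sends $a$-edges to $a$-edges. Such maps compose. A path of $D$ *lifts* to $H$ if it is the image of a path of $H$. We regard paths as words of edges and write

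- $\mathrm{Fac}_D(H)$ for the set of nonempty finite paths of $D$ that lift to $H$;
- $\mathrm{Out}_H(v)$ for the set of those that have a lift starting in $v$.

The *residual graph* $R$ has the residuals of $L$ as vertices, with $\rho\cdot a=a^{-1}\rho$. An infinite path in a graph over $R$ is *good* if its label belongs to the residual of its first vertex, and *bad* otherwise. Passing to a tail, an image or a lift does not change whether a path is good. We identify the residual graphs of $L$ and $\overline L$, so that complementation just exchanges good and bad.

Let $P$ be a DPA for $L$ whose states are all reachable. Mapping each state to its language makes $P$ a graph over $R$. For a component $H$ over $R$, let $H\times P$ be the synchronous product restricted to pairs with the same residual. Its edges inherit priorities from $P$. As $P$ is complete and $H$ is strongly connected, every BSCC $K$ of $H\times P$ projects onto $H$, and $\mathrm{Fac}_R(K)=\mathrm{Fac}_R(H)$. Let $\mathrm{pr}(K)$ be the least priority in $K$.

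**Lemma 3.** *Let $H,H'$ be components over $R$ with $\mathrm{Fac}_R(H)=\mathrm{Fac}_R(H')$. Let $K$ and $K'$ be BSCCs of $H\times P$ and $H'\times P$, respectively. Then $\mathrm{pr}(K)$ and $\mathrm{pr}(K')$ have the same parity.*

*Proof.* The *profile* of a nonempty word records, for each state of $P$, the state reached and the least priority seen on this word. Profiles form a finite semigroup. Choose $N$ such that all $N$-th powers in it are idempotent. A *tour* of a graph is a closed walk that uses all its edges.

Let $z$ be the image in $R$ of a tour of $K$. All powers of $z$ lift to $K'$. By the pigeonhole principle, $K'$ has a closed walk with image $z^{2Nj}$ for some $j\ge1$. Append a tour of $K'$ to it, and move the initial part with image $z^N$ to the end. This gives a tour of $K'$ with an image of the form $z^Nyz^N$. The same argument works with $K$ and $K'$ exchanged.

We thus obtain images $z_1,z_2,\dots$ of tours, alternately of $K$ and $K'$, such that $z_{i+1}$ begins and ends with $z_i^N$. They all start in the same residual $\rho$. The profiles $e_i$ of the labels of $z_i^N$ are idempotent and satisfy
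$$e_ie_{i+1}=e_{i+1}=e_{i+1}e_i .$$
The relation $f\le e$ defined by $ef=f=fe$ is a partial order on idempotents, so $e_i=e_{i+1}$ for some $i$. Hence $z_i^\omega$ is good if, and only if, $z_{i+1}^\omega$ is good.

Repeating a tour of $K$ forever gives a good path exactly when $\mathrm{pr}(K)$ is even, and likewise for $K'$. The claim follows. ∎

Taking $H=H'$ shows that this parity depends only on $H$. We call $H$ *positive* if it is even, and *negative* otherwise. A random walk on $H$ lifts to $H\times P$, where it almost surely enters a BSCC and uses all its edges infinitely often. So it is almost surely good if $H$ is positive, and almost surely bad if $H$ is negative. By Lemma 3, if $D$ is a graph over $R$, then components over $D$ with the same $\mathrm{Fac}_D$ have the same sign.

The next lemma is a form of Wagner's chain argument [Wag79].

**Lemma 4.** *Let $H_1,\dots,H_k$ be components of alternating signs, with $H_1$ over $R$ and $H_{i+1}$ over $H_i$. Then $P$ has priorities $c_1<\dots<c_k$ such that $c_i$ is even exactly when $H_i$ is positive.*

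*Proof.* Let $K_1$ be a BSCC of $H_1\times P$. Given $K_i$, consider the vertices of $H_{i+1}\times P$ whose image in $H_i\times P$ lies in $K_i$. This set is nonempty, because $K_i$ projects onto $H_i$, and it is closed under successors. It therefore contains a BSCC $K_{i+1}$. Every priority of $K_{i+1}$ occurs in $K_i$, so $\mathrm{pr}(K_i)\le\mathrm{pr}(K_{i+1})$. The inequality is strict because the parities differ. ∎

### 4.2 The Extraction Algorithm

In this subsection, $\mathcal A$ is an RBA with $n$ states that is adequate for $L$, and $D$ is a deterministic component over $R$. We write $\mathrm{Fac}$ for $\mathrm{Fac}_D$.

Let $D\otimes\mathcal A$ be the following MDP, whose initial state plays no role. Its states are the pairs $(v,q)$ such that $\mathcal A$ can reach $q$ on some word $u$ for which $u^{-1}L$ is the residual of $v$. An action at $(v,q)$ consists of an edge $v\xrightarrow{a}v'$ and a move $\mu\in\delta(q,a)$. It emits $a$ and leads to $(v',q')$ with probability $\mu(q')$.

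A *block* is the underlying graph of a maximal end-component of $D\otimes\mathcal A$ that contains an accepting move. Blocks are pairwise disjoint components over $D$. For an NBA, they are just the SCCs that contain an accepting transition.

Within a block, let $\preceq$ be the *simulation preorder*. This is the largest relation between vertices with the same image in $D$ such that $v\preceq w$ and $v\xrightarrow{a}v'$ imply $w\xrightarrow{a}w'$ for some $w'$ with $v'\preceq w'$. An edge $v\xrightarrow{a}v'$ is *dominant* if $v''\preceq v'$ for every $a$-successor $v''$ of $v$. A set $V$ of vertices is *stable* if every $v\in V$ that has an $a$-edge has a dominant $a$-edge into $V$. Unions of stable sets are stable.

**Algorithm 1 (Extraction).** For each block $C$:

1. Compute the largest stable set $V$ of $C$. If it is empty, discard $C$.
2. Otherwise, for every $v\in V$ and every letter $a$ on an edge leaving $v$, keep one dominant $a$-edge into $V$.
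3. Output one BSCC $E(C)$ of the resulting graph on $V$.

Let $\mathcal E$ be the set of outputs. They are deterministic components over $D$, and each vertex of $D$ has at most $n$ preimages in all of them together.

**Lemma 5.** *Every block is positive. Every output $E(C)$ is positive and satisfies $\mathrm{Fac}(E(C))=\mathrm{Fac}(C)$.*

*Proof.* Let $(v,q)$ belong to a block $C$, and let $u$ witness that it is a state of $D\otimes\mathcal A$. Consider the product of $\mathcal A$ with the one-state MDP in which every letter can be chosen. A strategy can emit $u$ and reach $q$ with positive probability. From then on, it keeps track of the vertex of $D$ and chooses uniformly among the actions of the end-component. This is a random walk on $C$ that almost surely makes infinitely many accepting moves. By soundness it is almost surely good, so $C$ is positive.

Each $v\in V$ has the same set $\mathrm{Out}$ after line 2 as it has in $C$. This follows by induction on the length of a path: its first edge can be replaced by the dominant edge that was kept, whose target lies in $V$ and simulates the original target. Since $C$ is strongly connected, every member of $\mathrm{Fac}(C)$ is a factor of a member of $\mathrm{Out}_C(v)$. Taking $v$ in $E(C)$ gives $\mathrm{Fac}(E(C))=\mathrm{Fac}(C)$. By Lemma 3, $E(C)$ is positive. ∎

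We have to show that nothing is lost when blocks are discarded. The next lemma turns adequacy into a statement about graphs.

**Lemma 6.** *For every positive component $H$ over $D$, there are a block $C$, a component $K$ over $D$, and edge-preserving maps $f\colon K\to H$ and $g\colon K\to C$ that respect images in $D$, such that every edge leaving $f(k)$ lifts to an edge leaving $k$. In particular, $\mathrm{Fac}(H)=\mathrm{Fac}(K)\subseteq\mathrm{Fac}(C)$.*

*Proof.* Choose a vertex $t_0$ of $H$, with residual $u^{-1}L$. Let $\mathcal M$ be the Markov chain that emits $u$ and then performs a random walk on $H$ from $t_0$. Then $\mathrm{PSem}(\mathcal M,L)=1$. By adequacy, $\mathcal M\times\mathcal A$ has a reachable end-component with an accepting move.

Let the vertices of $K$ be the pairs $(t,q)$ of this end-component at the start of a round, and let its edges be the rounds within the end-component. Each such $t$ belongs to $H$, because the part of $\mathcal M$ that emits $u$ is acyclic. Put $f(t,q)=t$. End-components are closed under chance, so every edge leaving $t$ lifts to an edge leaving $(t,q)$.

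Put $g(t,q)=(v,q)$, where $v$ is the image of $t$ in $D$. By reachability, this is a state of $D\otimes\mathcal A$. These states, with the edges of $D$ and the moves used in $K$, are strongly connected and closed under the outcomes of the moves. They form an end-component with an accepting move, which is contained in a block $C$. ∎

We apply this lemma to a deterministic presentation of a block. The construction is the classical one behind the Fischer cover of a sofic shift [Fis75]. Its result may be exponentially large, but it is used only in the proof.

**Lemma 7.** *Let $C$ be a component over $D$ and $Y=\mathrm{Fac}(C)$. There are a deterministic component $F$ over $D$ with $\mathrm{Fac}(F)=Y$ and a path $z_0\in Y$ with the following property. If a path of $F$ ends in $t$ and its image $z$ begins with $z_0$, then $\mathrm{Out}_F(t)$ is the set of nonempty $y$ with $zy\in Y$.*

*Proof.* For $z\in Y$, let $S(z)$ be the set of end points of the lifts of $z$ to $C$. For an edge $e$ of $D$, the set $S(z)$ determines whether $ze\in Y$ and, if so, it determines $S(ze)$. The sets $S(z)$ thus form a deterministic graph over $D$, in which $\mathrm{Out}(S(z))$ consists of the nonempty $y$ with $zy\in Y$. Let $F$ be a BSCC of this graph. As $C$ is strongly connected, for all $z,y\in Y$ there is $z'$ with $zz'y\in Y$. Hence $\mathrm{Fac}(F)=Y$.

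Choose $z_0\in Y$ with $|S(z_0)|$ minimal. If $z'z_0\in Y$, then $S(z'z_0)\subseteq S(z_0)$, so the two sets are equal. Every path of $F$ with image $z_0$ therefore ends in $S(z_0)$. Consequently, every path whose image $z$ begins with $z_0$ ends in $S(z)$. ∎

**Lemma 8.** *For every positive component $H$ over $D$, there is $E\in\mathcal E$ with $\mathrm{Fac}(H)\subseteq\mathrm{Fac}(E)$.*

*Proof.* By Lemma 6, some block $C_0$ satisfies $\mathrm{Fac}(H)\subseteq\mathrm{Fac}(C_0)$. Choose it so that $Y=\mathrm{Fac}(C_0)$ is maximal under inclusion, and take $F$ and $z_0$ for $C_0$ from Lemma 7. By Lemmas 3 and 5, $F$ is positive.

Apply Lemma 6 to $F$, obtaining $C$, $K$, $f$ and $g$. Then $Y\subseteq\mathrm{Fac}(C)$, and maximality gives $\mathrm{Fac}(C)=Y$. By Lemma 5, it suffices to find a nonempty stable set in $C$. We show that $g(K)$ is one.

We first claim that, for all vertices $k$ of $K$,
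$$\mathrm{Out}_C(g(k))\subseteq\mathrm{Out}_F(f(k)).\tag{1}$$
The path $z_0$ lifts to $K$, and $K$ is strongly connected. So some path of $K$ ends in $k$ and has an image $z$ that begins with $z_0$. Let $y\in\mathrm{Out}_C(g(k))$. Applying $g$ to this path shows that $zy\in\mathrm{Fac}(C)=Y$. Applying $f$ to it and using Lemma 7 then shows that $y\in\mathrm{Out}_F(f(k))$.

Now consider the relation
$$\mathcal S=\{(v,g(k))\mid \mathrm{Out}_C(v)\subseteq\mathrm{Out}_F(f(k))\}$$
on $C$. Related vertices have the same image in $D$, because $\mathrm{Out}_C(v)$ is nonempty.

Let $v$ and $k$ satisfy this inclusion, and let $v$ have an $a$-edge. Then $f(k)$ has an $a$-edge, which lifts to an edge $k\xrightarrow{a}k'$. Since $F$ is deterministic, *every* $a$-successor $v'$ of $v$ satisfies $\mathrm{Out}_C(v')\subseteq\mathrm{Out}_F(f(k'))$, so $(v',g(k'))\in\mathcal S$. As $g(k)\xrightarrow{a}g(k')$ is an edge of $C$, the relation $\mathcal S$ is a simulation.

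By (1), we may take $v=g(k)$ in this argument. It then shows that $g(k)\xrightarrow{a}g(k')$ is dominant. Hence $g(K)$ is stable. ∎

**Proposition 9.** *Every good path of $D$ has a tail that lifts to a member of $\mathcal E$.*

*Proof.* The good paths without such a tail form an $\omega$-regular language over the edges of $D$. Suppose that it is nonempty. It then contains a path $yz^\omega$. Let $H$ be a simple cycle of length $|z|$ with image $z$. All infinite paths of $H$ are good, so $H$ is positive. By Lemma 8, all powers of $z$ lift to one $E\in\mathcal E$. By König's lemma, so does $z^\omega$, a contradiction. ∎

### 4.3 Stacking the Layers

**Definition 10.** A *layered automaton* [CLW26] is a sequence $T=(T_1,\dots,T_m)$ of disjoint deterministic graphs, with $T_{x+1}$ over $T_x$. The graph $T_1$ is complete and has an initial vertex from which all its vertices are reachable. We take $T_{m+1}$ to be empty.

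We say that $T$ *represents* $L$ if $T_1$ is a graph over $R$, its initial vertex is mapped to $L$, and, for every $x$:

$(*)$ An infinite path of $T_x$, none of whose tails lifts to $T_{x+1}$, is good if, and only if, $x$ is even.

Condition $(*)$ plays the role of the consistency requirement of [CLW26]. The vertices of $T$ form a forest, in which the children of a vertex are its preimages in the next layer. We count a vertex among its own ancestors and descendants.

The associated alternating automaton $[\![T]\!]$ has the leaves of this forest as states, and starts in a descendant of the initial vertex. To read $a$ from a leaf, take its deepest ancestor $y$ that has an $a$-edge, say in $T_x$. The priority is $x$, and the next state is a leaf descending from $y\cdot a$. Eve chooses it if $x$ is odd, and Adam chooses it if $x$ is even.

The following is [CLW26, Proposition 3.19] in our terminology. Appendix A contains a proof.

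**Lemma 11.** *If $T$ represents $L$, then $[\![T]\!]$ is GfG for $L$.*

**Theorem 12.** *Let $L$ have $r$ residuals and index at most $d$. Let $\mathcal A$ and $\mathcal B$ be RBAs with at most $n$ states that are adequate for $L$ and $\overline L$, respectively. Then $L$ is represented by a layered automaton with at most $d+1$ layers and at most $r\,n^{d-1}$ leaves.*

*Proof.* Let $T_1=R$. To form $T_2$, consider each SCC $D$ of $R$ that has an edge. If $D$ is positive, add a copy of it. If $D$ is negative, add the outputs of Algorithm 1 for $D$ and $\mathcal A$.

For $x\ge2$, let $T_{x+1}$ be the disjoint union of the outputs of Algorithm 1 for all components of $T_x$. We use $\mathcal A$ if $x$ is odd, and $\mathcal B$, with the language $\overline L$, if $x$ is even. By Lemma 5, the components of $T_x$, for $x\ge2$, are positive exactly when $x$ is even.

We check $(*)$. A good path of $R$ eventually stays in one SCC. A tail of it lifts to $T_2$, either to the copy or by Proposition 9. For $x\ge2$, every path of $T_x$ lies in one component. If the path is good and $x$ is odd, or if it is bad and $x$ is even, then Proposition 9 lifts a tail to $T_{x+1}$.

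By Lemma 4, a chain of components of alternating signs has length at most $d$. Along a branch of the forest, there are therefore at most $d-1$ steps that come from Algorithm 1, and at most one copying step. The former give a vertex at most $n$ children, and the latter gives it one. Both bounds follow. ∎

Theorem 12 applies in particular to arbitrary limit-deterministic NBAs. For GfM automata, it gives our main result.

**Theorem 13.** *Let $L$ have index at most $d$. If $L$ and $\overline L$ have GfM automata (NBAs or RBAs) with at most $n$ states, then $L$ has an alternating GfG parity automaton with at most $n^d$ states and at most $d+1$ priorities. From two such NBAs, it can be computed in time polynomial in $n^d$ and $|\Sigma|$, without knowledge of $d$.*

*Proof.* The bounds follow from Lemma 2, Lemma 11 and Theorem 12.

Let $\mathcal A$ and $\mathcal B$ be NBAs. We have $u^{-1}L\subseteq v^{-1}L$ exactly when no word is accepted both from a state that $\mathcal A$ reaches on $u$ and from a state that $\mathcal B$ reaches on $v$. This can be tested in polynomial time, so a breadth-first search constructs $R$.

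An SCC of $R$ is positive exactly when the product of $\mathcal A$ with the corresponding Markov chain from the proof of Lemma 6 has a reachable end-component with an accepting move. This too can be tested in polynomial time. Algorithm 1 needs only reachability, SCCs, and greatest fixed points for the simulation preorder and the stable set. We stop at the first empty layer. ∎

**Corollary 14.** *Fix $d$. Given GfM NBAs for a language $L$ of index at most $d$ and for $\overline L$, the winner of a finite turn-based two-player game with objective $L$ can be computed in polynomial time.*

*Proof.* The product of the game with the automaton from Theorem 13 is a parity game of polynomial size with at most $d+1$ priorities. The winner of the original game wins it by combining a winning strategy with their resolver. ∎

For co-Büchi languages, one automaton is enough.

**Theorem 15.** *If a co-Büchi language with $r$ residuals has a GfM automaton (NBA or RBA) with $n$ states, then it has a nondeterministic GfG co-Büchi automaton with at most $rn\le n^2$ states.*

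*Proof.* Construct $T_1$ and $T_2$ as in Theorem 12, which uses only $\mathcal A$. By Lemma 4, applied with priorities $\{1,2\}$, there is no negative component over a positive one. A bad path in $T_2$ would yield an ultimately periodic one, and hence a negative cycle over a component of $T_2$. So all infinite paths of $T_2$ are good, and $(T_1,T_2)$ represents $L$.

There are at most $rn$ leaves, and $r\le n$ by Lemma 2. All vertices of $T_2$ are leaves, so Adam never has a choice. ∎

## 5 Layered vs Randomised GfM

We use the following criterion here and in Section 6. A *waiting part* of an RBA is a complete deterministic graph $W$ on some of its states, including the initial one, whose edges are moves with a single outcome.

**Lemma 16.** *Let $\mathcal A$ be sound for $L$, with waiting part $W$. Let $P$ be a DPA for $L$ that has only reachable states and is a graph over $W$, with matching initial states. Suppose that, for every positive component $H$ over $P$ and every random walk on it, some strategy accepts almost surely from some vertex $t$ of $H$ and its image in $W$. Then $\mathcal A$ is GfM for $L$.*

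*Proof.* Given an MDP $\mathcal M$, fix an optimal positional strategy on $\mathcal M\times P$. It induces a finite Markov chain whose graph is over $P$, and $\mathrm{PSem}(\mathcal M,L)$ is the probability of entering a positive BSCC of this chain.

In $\mathcal M\times\mathcal A$, choose the same actions and follow $W$ until the designated vertex $t$ of a positive BSCC is reached. Then choose moves according to the strategy for $t$. Once the BSCC is entered, $t$ is reached almost surely, so $\mathrm{PSyn}\ge\mathrm{PSem}$. Soundness gives the other inequality. ∎

The choices of a layered automaton can be resolved at random [CLW26, Proposition 3.20]. We use this idea to build Büchi automata that remain sound when the strategy sees the random outcomes.

**Theorem 17.** *If $L$ is represented by a layered automaton $T$ with $N$ vertices, then $L$ and $\overline L$ have GfM RBAs with at most $2N+1$ states.*

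*Proof.* We construct an RBA for $L$ with $N+1$ states. This suffices, since duplicating the first layer of $T$ gives a layered automaton that represents $\overline L$.

The states are the vertices of $T$ and a rejecting sink. The waiting part is $T_1$. From $v\in T_1$, on the letter $a$, the automaton may also jump to any descendant of $v\cdot a$ in an even layer. None of these moves is accepting.

Every other vertex $z$ is either a vertex $y$ of an even layer or a child of such a vertex $y$. It has one move on $a$:

- If $z$ is a child of $y$ and $z\cdot a$ exists, go to $z\cdot a$ without accepting.
- Otherwise, if $y\cdot a$ exists, make an accepting move to a uniformly random child of $y\cdot a$, or to $y\cdot a$ itself if it has no child.
- Otherwise, go to the sink.

*Soundness.* A play with infinitely many accepting moves eventually follows a path $\pi$ in an even layer $T_x$. If its word is outside $L$, then $\pi$ is bad. By $(*)$, a tail of $\pi$ lifts to $T_{x+1}$, say from time $s$ and vertex $z$.

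Fix $s$ and $z$. As long as this lift exists, its position is determined by the letters read so far. Each accepting move lands on it with conditional probability at least $1/N$. After such a landing, there is no accepting move for as long as the lift continues. The probability that the lift continues forever and there are infinitely many accepting moves is thus zero. There are only countably many pairs $(s,z)$.

*The criterion of Lemma 16.* Let $P$ be the reachable product of $T_1$ with a DPA for $L$, and let $H$ be a positive component over $P$. Consider pairs $(t,y)$ of vertices of $H$ and $T$ with the same image in $T_1$. Call a pair *safe* if the label of every path from $t$ can be read from $y$. All pairs in the first layer are safe. Choose a safe pair $(t,y)$ in the deepest possible layer $T_x$.

No pair in $T_{x+1}$ is safe, and there are finitely many pairs. From each pair in this layer, a random walk on $H$ therefore almost surely produces a word that cannot be read. Hence the path from $y$ induced by a random walk from $t$ almost surely has no tail that lifts to $T_{x+1}$. This path is almost surely good, so $x$ is even by $(*)$.

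Starting at $t$, the strategy jumps to $y\cdot a$ on the first letter $a$. It never reaches the sink. If it made only finitely many accepting moves, its states would eventually form a lift to $T_{x+1}$. So it accepts almost surely. ∎

No layer has more vertices than the forest has leaves. Lemma 2 and Theorems 12 and 17 thus give the following characterisation.

**Corollary 18.** *Let $L$ have index at most $d$. Let $n$ be least such that $L$ and $\overline L$ have GfM RBAs with at most $n$ states. Let $N$ be the least number of vertices of a layered automaton that represents $L$. Then*
$$\frac{n-1}{2}\le N\le(d+1)\,n^d .$$

## 6 GfM vs GfG in the Worst Case

### 6.1 The Exponent Is Optimal

For a finite set $I$, let $\Sigma_I$ consist of the letters $\mathsf{set}(i)$ and $\mathsf{claim}(i,b)$, for $i\in I$ and $b\in\{0,1\}$. A word acts on a vector of bits indexed by $I$, which are initially $0$. The letter $\mathsf{set}(i)$ sets bit $i$ to $1$. An occurrence of $\mathsf{claim}(i,b)$ is *true* if bit $i$ currently equals $b$, and *false* otherwise. After each claim, all bits are reset to $0$.

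**Lemma 19.** *Suppose that, among the words with infinitely many claims, $L\subseteq\Sigma_I^\omega$ contains all words whose claims are all true, and no word whose claims are all false. Then every alternating GfG parity automaton for $L$ has at least $2^{|I|}$ states.*

*Proof.* Consider the following finite parity game, in which the players run the automaton on the letters they produce. In each round, Adam chooses a vector $\beta\in\{0,1\}^I$, which is spelled out by $\mathsf{set}$ letters in a fixed order. He then names $i\in I$, Eve answers with a bit $b$, and $\mathsf{claim}(i,b)$ is read. The position at which Eve answers records only $i$ and the state of the automaton.

Eve wins by answering truthfully and using her resolver. By positional determinacy of parity games, she has a positional winning strategy. Let Adam use his resolver against it. At the start of a round, each choice of $\beta$ then determines a state $q(\beta)$ after the $\mathsf{set}$ letters.

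With fewer than $2^{|I|}$ states, there are $\beta\ne\beta'$ with $q(\beta)=q(\beta')$. For an index $i$ at which they differ, Eve's answer is false for one of them. Adam plays this vector and names $i$. Doing so in every round produces a word outside $L$, and his resolver makes the run rejecting. This contradicts that Eve's strategy is winning. ∎

For $d\ge2$ and $\ell\ge1$, let $I=\{0,\dots,d-1\}\times\{1,\dots,\ell\}$. The bit $(j,k)$, and claims about it, have *level* $j$. Give $\mathsf{set}$ letters priority $d$. Give a claim of level $j\ge1$ the even priority in $\{j,j+1\}$ if it is true, and the odd one if it is false.

We define $L_{d,\ell}$ as follows. A word that contains a claim of level $0$ belongs to it if the first such claim is true. Any other word belongs to it if the least priority that occurs infinitely often is even.

**Theorem 20.** *The language $L_{d,\ell}$ has index at most $d$. Both it and its complement have limit-deterministic GfM NBAs with at most $4d\ell2^\ell$ states. Every alternating GfG parity automaton for it has at least $2^{d\ell}$ states.*

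*Proof.* A DPA $P$ with priorities in $\{1,\dots,d\}$ stores all bits and has two sinks. No claim has a priority above $d$, so Lemma 19 applies and gives the lower bound.

The waiting part of the NBA for $L_{d,\ell}$ stores the bits of level $0$. On the first claim of this level, it enters an accepting or a rejecting sink, as appropriate. Its only accepting moves are the loops on the accepting sink. Before it reaches a sink, the automaton may jump to one of the following deterministic checkers.

- If $d$ is even, one state makes an accepting move on each $\mathsf{set}$ letter and goes to the rejecting sink on each claim. It may be entered on any $\mathsf{set}$ letter.
- For each even $c\in\{1,\dots,d\}$ and each $k\le\ell$, the checker $(c,k)$ stores the bits of level $c-1$ and, if $c<d$, the bit $(c,k)$. It may be entered on any claim of positive level, after which all bits are $0$. It goes to the rejecting sink on claims of level $0$ and on claims of priority below $c$. It makes an accepting move on each claim of priority $c$ about a stored bit.

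The checker $(c,k)$ has the information it needs. Claims of a positive level below $c-1$ always have priority below $c$, and claims of level at least $c$ never do. The automaton is sound by construction. It has at most $2^\ell+3+d\ell2^{\ell+1}\le4d\ell2^\ell$ states.

We verify the criterion of Lemma 16. If a positive component over $P$ lies over the accepting sink, we stay in the waiting part. Otherwise, it contains no claim of level $0$. If it has only $\mathsf{set}$ letters, then $d$ is even and the first checker accepts. In the remaining case, its least priority $c$ is even and is attained by a claim of level $c-1$ or $c$. Some checker $(c,k)$ stores the bit concerned. If we enter this checker on the first claim, it accepts almost surely.

For the complement, exchange even and odd, and exchange the outcomes of the first claim of level $0$ in the waiting part. ∎

**Corollary 21.** *For every fixed $d\ge2$, the translation of Theorem 13 requires $\Omega((n/\log n)^d)$ states in the worst case. Without a bound on the index, it requires $2^{\Omega(n)}$ states. The translation of Theorem 15 requires $\Omega(n^2)$ states, even if the target may be an alternating parity automaton.*

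*Proof.* For the first claim, let $\ell$ grow in Theorem 20. For the second, take $\ell=1$ and let $d$ grow. For the third, note that $L_{2,\ell}$ is a co-Büchi language and that all checkers $(2,k)$ coincide. It thus has a GfM NBA with $2^{\ell+1}+3$ states, while GfG automata need $4^\ell$ states. ∎

An exponential cost for unboundedly many nested conditions also arises for chains of co-Büchi automata [Ehl26].

### 6.2 Both Sides and Alternation Are Needed

**Proposition 22.** *For every $\ell\ge1$, some Büchi language has a GfM NBA with $2\ell+1$ states, but no alternating GfG parity automaton with fewer than $2^\ell$ states.*

*Proof.* Take the words over $\Sigma_I$, with $|I|=\ell$, that have infinitely many true claims. Lemma 19 gives the lower bound. The NBA has one waiting state. On a claim, it may enter a two-state checker that stores one fixed bit and makes an accepting move on each true claim about it. Lemma 16 applies with the DPA that stores all bits. ∎

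**Theorem 23.** *For every $k\ge2$, there is a Büchi language such that it and its complement have GfM NBAs with at most $4k^2+1$ states, while every nondeterministic GfG parity automaton for it has more than $2^{k/2-1}$ states.*

*Proof.* Let $[k]=\{1,\dots,k\}$. A letter is a pair $(i,\tau)$ of an index $i\in[k]$ and a table $\tau\colon[k]\to[k]$. A word $(i_1,\tau_1)(i_2,\tau_2)\cdots$ has an *error* at $j$ if $\tau_j(i_{j+1})\ne i_{j+2}$. Let $L$ consist of the words with infinitely many errors. A deterministic Büchi automaton recognises it by storing the last two letters. We use this automaton and its dual in Lemma 16, with a single waiting state in both NBAs.

The NBA for $L$ has a checker for each pair $(c,c')\in[k]^2$. It makes an accepting move whenever it completes the pattern
$$\tau_j(c)=c',\qquad i_{j+1}=c,\qquad i_{j+2}\ne c'.$$
Two flags suffice for this. In a positive component, one such pattern almost surely recurs forever.

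The NBA for $\overline L$ has a rejecting sink and states $(c,c')$ that predict the next two indices. On $(i,\tau)$, it makes an accepting move to $(c',\tau(c'))$ if $i=c$, and otherwise goes to the sink. The waiting state may jump to any $(c,c')$. In a component without errors, two consecutive letters determine the next two indices, so the strategy can jump correctly.

For the lower bound, suppose that a nondeterministic GfG parity automaton for $L$ has $N\le2^{k/2-1}$ states. Order the priorities by their value to Eve:
$$1\prec3\prec5\prec\cdots\prec4\prec2\prec0 .$$
Improving priorities pointwise in this order preserves acceptance.

We build a word against Eve's resolver, starting with any $i_1$. Suppose that the first $j-1$ letters and $i_j$ are fixed. For each table $\tau$, the resolver selects a transition on $(i_j,\tau)$. Let $X_j$ be a set of at least $k^k/N$ tables for which this transition has the same target. Choose $\tau_j\in X_j$ so that its priority is least under $\prec$.

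Call $c\in[k]$ *rich* for $X_j$ if $X_j(c)=\{\tau(c)\mid\tau\in X_j\}$ has more than $k/2$ elements. If $h$ indices are not rich, then $|X_j|\le k^k2^{-h}$. Hence $h\le\log_2N\le k/2-1$.

Choose $i_{j+1}$ rich for $X_j$. For $j\ge2$, require in addition that
$$i_{j+1}\in X_{j-1}(i_j)\setminus\{\tau_{j-1}(i_j)\}.$$
This is possible: $i_j$ is rich for $X_{j-1}$, so there are more than $k/2$ candidates, and at most $k/2$ of them are excluded.

The resulting word has an error at every position, so the run of the resolver is accepting. Now replace each $\tau_j$ by a table $\tau_j'\in X_j$ with $\tau_j'(i_{j+1})=i_{j+2}$. The new word has no errors. It nevertheless has a run through the same states, with priorities that are pointwise at least as good. It is therefore accepted, a contradiction. ∎

## 7 Conclusion

For languages of fixed parity index $d$, GfM automata with $n$ states for a language and its complement can be turned into an alternating GfG automaton with at most $n^d$ states, and the exponent is optimal for $d\ge2$. At a fixed index, any superpolynomial advantage of GfM over alternating GfG automata therefore comes from serving only one side. For co-Büchi languages the advantage is quadratic even then. With random transitions, two-sided GfM automata and layered automata are equally succinct at each fixed index, up to a polynomial.

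A polylogarithmic factor remains between our upper and lower bounds for fixed $d$. We also leave open whether the bound $2^{\Omega(\sqrt n)}$ for nondeterministic GfG automata can be raised to $2^{\Omega(n)}$ at a fixed index.

## A Proof of Lemma 11

We use the strategy of following a longest surviving path, as in [KS15, CLW26]. After a finite word has been read, the *age* of a vertex $z$ is the length of the longest suffix of this word that labels a path in the layer of $z$ ending in $z$. When a player has to choose a leaf descending from $y\cdot a$, they select a child of $y\cdot a$ of maximal age, and then any leaf descending from it. If $y\cdot a$ has no child, there is no choice.

Suppose that Eve follows this rule on a word $w\in L$, and that the least priority $x$ occurring infinitely often is odd. From some time on, all priorities are at least $x$. The ancestors in $T_x$ of the current leaves then form a path $\pi$. Their ancestors in $T_1$ follow $w$ from the initial vertex, so $\pi$ is good. By $(*)$, the tail of $\pi$ from some time $s$ lifts to $T_{x+1}$.

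The graph $T_{x+1}$ is finite and deterministic. So there is a time $s'\ge s$ such that every path in it that reads $w$ from time $s$ to time $s'$ continues forever along $w$.

Consider a transition of priority $x$ after time $s'$. The lift of $\pi$ offers Eve a child whose age is at least the time elapsed since $s$. The child she selects is at least as old, so the rest of $w$ can be read from it in $T_{x+1}$. All later priorities then exceed $x$, a contradiction.

The argument for Adam on a word outside $L$ is the same, with even and odd, and good and bad, exchanged. ∎
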